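# Variable-Length Intrinsic Randomness and Key Agreement Against a Degraded Quantum Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the largest mean length of a string that, given each value of its length, is within distance $\epsilon$ of a uniform secret string. The source is known and has finite alphabets, and the eavesdropper holds a finite-dimensional quantum system. We treat extraction by one party against arbitrary side information. We also treat key agreement by two parties with unlimited public discussion, provided that the eavesdropper's state depends only on the observation of one party. For both problems, we prove one-shot bounds in terms of a single linear program, which match up to logarithmic terms and a small shift of $\epsilon$. They yield the general formula. For memoryless sources and fixed $\epsilon\in(0,1)$, we determine the second-order term. It is the value of a Gaussian variational problem, and it beats the fixed-length term exactly when a variance observable by the legitimate parties is positive. We also determine the second-order term of fixed-length key agreement for the same sources.

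## I. Introduction

Uniform random digits may be required

- (i) by one party, with no eavesdropper (intrinsic randomness, e.g. [1]–[4]),
- (ii) by one party, in secret from an eavesdropper (privacy amplification, e.g. [8], [9]),
- (iii) by two parties who talk in public (secret key agreement, e.g. [5]–[7], [12]).

In each setting, the output can have

- (A) a fixed length,
- (B) a length that depends on the observations.

For (i) & (B), Vembu and Verdú [2] and Han [3] showed that the optimal mean length is asymptotically the entropy when the variational distance vanishes. Yoshizawa, Saito, and Matsushima [1] asked what a positive distance gains, and averaged the distance over the lengths. That criterion makes the mean length unbounded (Remark 1), so we impose the distance on every length, as in [2]–[5]. Under this criterion, a general formula for (i) is given in [4]. Li and Anantharam [5] bound the mean length for (iii) in terms of the mutual information. Neither work gives side information to the eavesdropper.

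With side information, sharp results are known in case (A). Hayashi, Tyagi, and Watanabe [6] found the second-order term of (iii) for a degraded classical eavesdropper. The second-order term of (ii) for a quantum eavesdropper is in [8], [9]. For (iii) with a quantum eavesdropper, the second-order results that we know of are achievability bounds [10], [11].

This paper treats (ii) & (B), and (iii) & (B) for a degraded eavesdropper, who may be classical or quantum. The new difficulty is that the available secrecy fluctuates for two reasons. One part of the fluctuation is visible to the legitimate parties, and the length can follow it. The other part is not visible to them. We identify the resulting optimization problem and show that it governs the one-shot, first-order, and second-order limits. For a memoryless source, the two parts have variances $V_1$ and $V_2$, and the optimal mean length is
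$$nI(X;Y|E)+\sqrt n\,\Gamma_\epsilon(V_1,V_2)+o(\sqrt n).$$
If $V_1>0$, then $\Gamma_\epsilon$ is strictly larger than both $\sqrt{V_1+V_2}\,\Phi^{-1}(\epsilon)$ and $\sqrt{V_2}\,\Phi^{-1}(\epsilon)$. We also prove that the first of these is the fixed-length coefficient, which extends that of [6] to a quantum eavesdropper. To our knowledge, the variable-length results are new even for classical side information.

Secs. II and III review earlier work. Sec. IV formulates the problem and states the one-shot bounds and the general formula, which Sec. V proves. Sec. VI discusses the formula and its duality with resolvability. Sec. VII gives the second-order results, and Sec. VIII concludes.

## II. Variable-Length Intrinsic Randomness: Review

Let $\mathcal U=\{0,\dots,K-1\}$ with $K\ge2$. Let $\mathcal U^*$ be the set of finite strings over $\mathcal U$, including the null string, and let $l(\cdot)$ denote length. The base of $\log$ is $K$. We write $t^+=\max\{t,0\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ denote the trace, Hilbert–Schmidt, and operator norms. For a Hermitian $N$, $\{N>c\}$ is the corresponding spectral projection.

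**Definition 1** ([2], [3]). A rate $R$ is *achievable* for a general source $\{X^n\}$ if there are mappings $\varphi_n:\mathcal X^n\to\mathcal U^*$ with two properties. First, $\liminf_n\frac1n\mathbb E[l(\varphi_n(X^n))]\ge R$. Second, the variational distance between the law of $\varphi_n(X^n)$ given length $m$ and the uniform law on $\mathcal U^m$ tends to zero uniformly in $m$.

**Theorem 1** ([2], [3]). *For a finite alphabet, the supremum of the achievable rates is $\liminf_n\frac1nH(X^n)$.*

**Remark 1.** The formula of [1] for the average distance is built from $\sup_Q\mathbb E[\log(1/Q(X^n))]$. Here $Q\le P_{X^n}$ is positive on the support and has total mass $1-\delta$. If some $x^n$ has $0<P_{X^n}(x^n)\le\delta<1$, letting $Q(x^n)\downarrow0$ makes this supremum infinite. So the formula equals $+\infty$ whenever the support size tends to infinity. Operationally, a rare outcome can be given an arbitrarily long output, as noted for key agreement in [5, footnote 1].

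## III. Fixed-Length Key Agreement: Review

Let Alice, Bob, and Eve observe $n$ independent copies of classical variables $X$, $Y$, and $E$ with finite alphabets.

**Theorem 2** ([6]). *Let $X-Y-E$ be a Markov chain, and let $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2<1$. The largest fixed length of a key with error probability $\epsilon_1$ and secrecy distance $\epsilon_2$ is*
$$nI(X;Y|E)+\sqrt{nV}\,\Phi^{-1}(\epsilon_1+\epsilon_2)+O(\log n),$$
*where $V$ is the variance of $\log\frac{P(X|Y)}{P(X|E)}$.*

The converse of Theorem 2 tests the source against a law under which $X$ and $Y$ are independent given $E$ [7]. That law is formed by conditioning on the value of $E$, which a quantum system does not have. Theorems 1 and 2 are not used in our proofs.

## IV. $\epsilon$-Variable-Length Secret Randomness

### A. Problem Formulation

**Definition 2.** A *degraded source* consists of a law $P$ on a finite set $\mathcal X\times\mathcal Y$ and density operators $\rho_y$ on a finite-dimensional space $E$. Alice observes $X$, Bob observes $Y$, and Eve holds $\rho_Y$.

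We put
$$A_x=\sum_yP(x,y)\rho_y,\qquad\sigma=\sum_xA_x,\qquad\iota(x|y)=-\log P(x|y).$$
We discard letters of probability zero and restrict $E$ to the support of $\sigma$.

In a *protocol*, Alice and Bob use private randomness and exchange finitely many public messages from finite sets. The transcript $F$ determines a length $L$. Alice outputs $U\in\mathcal U^L$ and Bob outputs $U'\in\mathcal U^L$.

Let $\omega_m$ be the unnormalized state of $(U,U',F,E)$ on the event $L=m$. Let $\tau_m$ be the uniform law on $\{(u,u):u\in\mathcal U^m\}$, and define
$$\Delta_m(\omega)=\tfrac12\|\omega-\tau_m\otimes\operatorname{Tr}_{UU'}\omega\|_1 .$$
This is a seminorm with $\Delta_m(\omega)\le\|\omega\|_1$, and $\Delta_0=0$.

**Definition 3.** A protocol is *$\epsilon$-secure* if $\Delta_m(\omega_m)\le\epsilon\,\mathbb P[L=m]$ for every $m$. The supremum of $\mathbb E[L]$ over $\epsilon$-secure protocols is $L_\epsilon$. The supremum over those with constant $L$ is $L^{\rm fix}_\epsilon$.

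**Remark 2.** For $X=Y$, Definition 2 allows every classical-quantum state. A mapping $\varphi:\mathcal X\to\mathcal U^*$ is then a protocol with $F=L$, and an extractor with a public seed is also a protocol. Thus (i) and (ii) are special cases.

**Definition 4.** A *general degraded source* is an arbitrary sequence of degraded sources on $\mathcal X^n\times\mathcal Y^n$. We denote by $R^*(\epsilon)$ the supremum of $\liminf_n\frac1n\mathbb E[L]$ over sequences of $\epsilon_n$-secure protocols with $\limsup_n\epsilon_n\le\epsilon$.

### B. Main Results

We first need a substitute for Eve's conditional probability of $x$. For $A\ge0$, let
$$N[A]=2\int_0^\infty e^{-t\sigma}Ae^{-t\sigma}\,dt .$$
This is the solution of $\sigma N+N\sigma=2A$, the equation that defines the symmetric logarithmic derivative [19]. The map $A\mapsto N[A]$ is linear and positive, and $N[\sigma]=1$. Hence the operators $N_x=N[A_x]$ are positive and sum to the identity.

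**Definition 5.** Given $(X,Y)=(x,y)$, let $\nu$ be the eigenvalue obtained by measuring the observable $N_x$ in the state $\rho_y$. The *secrecy density* is
$$T=-\log\nu-\iota(X|Y).$$

This measurement only defines a conditional law, and no party performs it. For a classical eavesdropper, $T=\log\frac{P(X|Y)}{P(X|E)}$. From $\sigma N_x+N_x\sigma=2A_x$, we have
$$\mathbb P[T\ge r]\le\mathbb P[\nu\le K^{-r}]=\sum_x\operatorname{Tr}\sigma N_x\{N_x\le K^{-r}\}\le|\mathcal X|K^{-r}.\tag{1}$$
In particular, $\nu>0$ almost surely.

**Definition 6.** Let $(S,T)$ be a pair of random variables with $T$ real and integrable, and let $\epsilon\in[0,1)$. An integrable real variable $R$ is *$\epsilon$-admissible* if $R-S-T$ is a Markov chain and $\mathbb P[T<R\mid R]\le\epsilon$ almost surely. We define
$$\Psi_\epsilon(T|S)=\sup\{\mathbb E[R]:R\text{ is }\epsilon\text{-admissible}\},\qquad q_\epsilon(T)=\sup\{r:\mathbb P[T<r]\le\epsilon\}.$$

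To verify admissibility, it suffices that $R$ be a function of some $J$ with $J-S-T$ and $\mathbb P[T<R\mid J]\le\epsilon$.

If $S$ and $T$ take finitely many values, $R$ can be rounded up to a value of $T$. Then $\Psi_\epsilon$ is a finite linear program in $P_{R|S}$, and its dual is
$$\Psi_\epsilon(T|S)=\min_{\lambda\ge0}\mathbb E\Big[\max_r\big\{r+\lambda(r)\big(\epsilon-\mathbb P[T<r\mid S]\big)\big\}\Big],$$
where $r$ runs over the values of $T$.

Our main theorem is the following.

**Theorem 3.** *Consider a degraded source. Let $\kappa=\lceil\log|\mathcal X|\rceil$, $\epsilon\in[0,1)$, and $\delta>0$.*

*(a) If $\delta\le1/(\kappa+5)$ and $5\delta\le\epsilon$, then*
$$L_\epsilon\ge\Psi_{\epsilon-5\delta}(T|X,Y)-10\log\frac1\delta-\frac7{1-\epsilon}.\tag{2}$$

*(b) If $\epsilon+4\delta<1$, then*
$$L_\epsilon\le\Psi_{\epsilon+4\delta}(T|X,Y)+3\log\frac1\delta+1.\tag{3}$$

*(c) Both bounds hold for $L_\epsilon^{\rm fix}$ when $\Psi_{\cdot}(T|X,Y)$ is replaced by $q_{\cdot}(T)$.*

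*(d) If $X=Y$ and $\delta$ is as in (a), some $\epsilon$-secure deterministic mapping has mean length at least the right-hand side of (2) minus $2\delta^{-3}\max_xP(x)$.*

The correction terms do not depend on $|\mathcal Y|$, the dimension of $E$, or the number of rounds. The general formula follows.

**Theorem 4.** *For a general degraded source with secrecy densities $T_n$, and $\epsilon\in[0,1)$,*
$$R^*(\epsilon)=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\frac1n\Psi_{\epsilon+\tau}(T_n|X^n,Y^n).$$

We shall use the following properties of $\Psi_\epsilon$. Parts (a) and (b) are known from the study of posterior quantiles [13], [15], [16].

**Lemma 1.**

*(a) An $\epsilon$-admissible $R$ satisfies $\mathbb P[R\ge r]\le\mathbb P[T\ge r]/(1-\epsilon)$.*

*(b) $\Psi_\epsilon(T|S)\le\frac1{1-\epsilon}\int_\epsilon^1q_u(T)\,du$, with equality if $T$ is a function of $S$.*

*(c) If $S'-S-T$, then $\Psi_\epsilon(T|S,S')=\Psi_\epsilon(T|S)$.*

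*(d) For jointly distributed $S,T,T'$ and $0<\delta<1-\epsilon$,*
$$\Psi_{\epsilon+\delta}(T'|S)\ge\Psi_\epsilon(T|S)-\mathbb E|T-T'|/\delta.$$

*Proof:* Appendix A. ∎

## V. Proofs of Main Results

### A. Proof of the Direct Part of Theorem 3

**[Definitions of notation]**

Let $\epsilon'=\epsilon-5\delta$, and let $R$ attain $\Psi_{\epsilon'}(T|X,Y)$. Define the label $C=\min\{\lfloor R\rfloor^+,\kappa\}$ and put $p_m=\mathbb P[C=m]$. For $p_m>0$, let
$$k_m=\Big\lceil\log\frac1{\delta p_m}\Big\rceil,\qquad\ell_m=\Big\lfloor m-1-k_m-2\log\frac1{\delta^3p_m}\Big\rfloor^+ .$$
Admissibility gives
$$\mathbb P[T<m,\,C=m]\le\epsilon'p_m\qquad(m\ge1).\tag{4}$$
By (1) and Lemma 1(a), $\mathbb E(R-\kappa)^+\le1/((1-\epsilon)\ln K)$. Therefore
$$\mathbb E[C]\ge\mathbb E[R]-3/(1-\epsilon).\tag{5}$$

**[Construction of the protocol]**

We adapt the interactive reconciliation of [6], letting the stopping time depend on the label.

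1. Alice publishes a table $h$ of independent, uniform, sufficiently long strings $h(x)$, $x\in\mathcal X$.
2. For each $x$ with $P(x|Y)>0$, Bob privately draws a label $C(x)$ from $P_{C|XY}(\cdot|x,Y)$. He sets $j(x)=\lceil\iota(x|Y)\rceil+k_{C(x)}$.
3. Alice announces the digits of $h(X)$ one at a time. Bob stops her at the first time $j$ at which some $\hat x$ with $j(\hat x)=j$ matches all the announced digits. He picks such an $\hat x$ and announces $m=C(\hat x)$.
4. Alice and Bob output the next $\ell_m$ digits of $h(X)$ and $h(\hat x)$, respectively.

The analysis uses a form of the leftover hash lemma. As in [8], [9], its main term has coefficient one. We need a form in which the test is fixed by $A_x$ and applies to every smaller operator.

**Lemma 2.** *Let $0\le A'_x\le A_x$ and $p=\sum_x\operatorname{Tr}A'_x$. Starting from $\sum_x|x\rangle\langle x|\otimes A'_x$, publish $h$ and the first $j$ digits of $h(x)$, and let $U=U'$ be the next $\ell$ digits. For all $c,\delta>0$, the resulting operator $\omega$ satisfies*
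$$\Delta_\ell(\omega)\le\sum_x\operatorname{Tr}A'_x\{N_x>c\}+\delta p+\delta^{-1}\sqrt{K^{j+\ell}cp}.$$

*Proof:* Appendix B. ∎

**[Evaluation of the distance]**

Compare the protocol with a reference run in which Bob always stops at $j(X)$ and takes $\hat x=X$. Let $\mu_m$ and $\tilde\mu_m$ be the unnormalized output states of the actual and reference runs on the event that the announced label is $m$. The runs coincide when $\hat x=X$.

Given $X$, $Y$, and the labels, a fixed $x\ne X$ matches in its first $j(x)$ digits with probability $K^{-j(x)}\le\delta p_{C(x)}P(x|Y)$. Summing over $x$ gives
$$\mathbb P[\hat x\ne X,\,C(X)=m]\le\delta p_m,\qquad\mathbb P[\hat x\ne X,\,C(\hat x)=m]\le\delta p_m .$$
Hence
$$\|\mu_m-\tilde\mu_m\|_1\le2\delta p_m,\qquad\operatorname{Tr}\mu_m\ge(1-\delta)p_m.\tag{6}$$

Suppose $\ell_m\ge1$, since otherwise the distance is zero. Split $\tilde\mu_m$ according to the value $i$ of $\lceil\iota(X|Y)\rceil$. To the $i$th part, apply Lemma 2 with
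$$A'_x=\sum_{y:\lceil\iota(x|y)\rceil=i}\mathbb P[X=x,Y=y,C=m]\,\rho_y,\qquad j=i+k_m,\qquad c=K^{1-i-m}.$$
On this part, $\nu>c$ implies $T<m$. The definition of $\ell_m$ gives $\sqrt{K^{j+\ell_m}c}\le\delta^3p_m$. The trace of the part is at most $\pi_i=\mathbb P[\lceil\iota(X|Y)\rceil=i]\le\min\{1,K^{\kappa+1-i}\}$, and so $\sum_{i\ge0}\sqrt{\pi_i}\le\kappa+5\le1/\delta$. Summing over $i$ and using (4), we obtain
$$\Delta_{\ell_m}(\tilde\mu_m)\le\epsilon'p_m+\delta p_m+\delta^2p_m\sum_i\sqrt{\pi_i}\le(\epsilon'+2\delta)p_m.\tag{7}$$
By (6),
$$\Delta_{\ell_m}(\mu_m)\le(\epsilon-\delta)p_m\le\epsilon\operatorname{Tr}\mu_m .$$
Adding over the labels that share a length shows that the protocol is $\epsilon$-secure.

**[Evaluation of the mean length]**

We have $\ell_m\ge m-3-7\log\frac1\delta-3\log\frac1{p_m}$. Also $H(C)\le\log(\kappa+1)\le\log\frac1\delta$ and $\delta\ell_m\le1$. Thus (6) yields
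$$\mathbb E[L]\ge(1-\delta)\mathbb E[\ell_C]\ge\mathbb E[C]-4-10\log\frac1\delta.\tag{8}$$
Together with (5), this proves (2). If we start instead from the constant $R=q_{\epsilon'}(T)$, the length is constant. This proves the lower bound in (c).

**[Removal of the randomness when $X=Y$]**

Consider the polytope of stochastic matrices $P_{C|X}$ that preserve the $2(\kappa+1)$ numbers $\mathbb P[C=m]$ and $\mathbb P[T<m,C=m]$. A vertex has at most $|\mathcal X|+2(\kappa+1)$ nonzero entries. So at most $2(\kappa+1)$ of its rows are not deterministic, and these letters have total probability at most $\eta=2\delta^{-1}\max_xP(x)$.

Let $\mathcal D_m$ be the set of the other letters that have label $m$. Keep $m$ if $P(\mathcal D_m)\ge(1-\delta)p_m$. The labels that are not kept satisfy $\sum p_m\le\eta/\delta$.

For a kept label, apply Lemma 2 to the $A_x$ with $x\in\mathcal D_m$, taking $j=0$ and $c=K^{1-m}$. This gives the bound (7) on average over $h$, and hence for some fixed $h$. That bound is at most $\epsilon P(\mathcal D_m)$. Use this $h$ on $\mathcal D_m$, and map all letters outside the kept sets to the null string. The mean length is at least $(1-\delta)\mathbb E[\ell_C]-\kappa\eta/\delta$. By (5) and (8), this proves (d). ∎

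### B. Proof of the Converse Part of Theorem 3

Fix an $\epsilon$-secure protocol. Let $T$ be conditionally independent of the protocol variables given $(X,Y)$. We construct a test that distinguishes the output from an ideal key whenever $T$ is well below $L$.

**[Definitions of notation]**

Collecting the factors contributed by each party, we can write
$$\mathbb P[F=f,U=u,U'=u'\mid x,y]=\alpha(f,u|x)\,\beta(f,u'|y)$$
with $\alpha,\beta\ge0$. Let $\alpha(f|x)$ and $\beta(f|y)$ be the sums over $u$ and $u'$. Then $\sum_f\alpha(f|x)\beta(f|y)=1$ for every $(x,y)$. Put
$$N_{f,u}=\sum_x\alpha(f,u|x)N_x,\qquad N_f=\sum_uN_{f,u},\qquad t(f,y)=\sum_xP(x|y)\alpha(f|x).$$
The variable $Q=\operatorname{Tr}(\rho_YN_F)/t(F,Y)$ is positive almost surely. Since $\mathbb P[Y=y,F=f]=P(y)t(f,y)\beta(f|y)$, we have
$$\mathbb E[Q]\le\sum_{x,y}P(y)\operatorname{Tr}(\rho_yN_x)\sum_f\alpha(f|x)\beta(f|y)=1.\tag{9}$$
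For each length $m$ of positive probability, let
$$Q_m=\mathbb E[Q\mid L=m],\qquad r_m=m-\log(2Q_m/\delta^3).$$

The function $g(s)=s/(1+s)$ is operator monotone and operator concave on $[0,\infty)$. For $N\ge0$ and a projection $\Pi$, it also satisfies
$$g(\Pi N\Pi)\ge g(N)-(1-\Pi).\tag{10}$$
Indeed, $(1+\Pi N\Pi)^{-1}=(1-\Pi)+[\Pi(1+N)\Pi]^{-1}$, where the last inverse is taken on the range of $\Pi$. This inverse is at most $(1+N)^{-1}$. To see this, restrict $w$ to the range of $\Pi$ in the identity
$$\langle v,(1+N)^{-1}v\rangle=\max_w\{2\operatorname{Re}\langle w,v\rangle-\langle w,(1+N)w\rangle\}.$$

**[Construction of the test]**

For a transcript $f$ with $L=m$, let $\Pi_k=\{N_f\le2^k\}$ and
$$\Omega_{f,u}=\sum_{k\in\mathbb Z}2^{-k}\Pi_kN_{f,u}\Pi_k,\qquad\Theta_{f,u}=g(\delta K^m\Omega_{f,u}).$$
Summing a geometric series on each eigenspace of $N_f$ gives $\sum_u\Omega_{f,u}=\sum_k2^{-k}N_f\Pi_k\le2$.

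The test accepts if $U\ne U'$. If $U=U'=u$, it measures $E$ and accepts with the effect $\Theta_{f,u}$. Since $K^{-m}\sum_u\Theta_{f,u}\le2\delta$, an ideal key is accepted with probability at most $2\delta$. Security therefore implies
$$\mathbb P[\text{accept}\mid L=m]\le\epsilon+2\delta.\tag{11}$$

**[Evaluation of the acceptance probability]**

Condition on an event $\mathcal A=\{Y=y,F=f,U'=u\}$ of positive probability on which $L=m$. Write $t=t(f,y)$ and
$$\pi(x)=\mathbb P[X=x,U=u\mid\mathcal A]=\frac{P(x|y)\alpha(f,u|x)}t,\qquad\bar\pi=\sum_x\pi(x).$$
Because the source is degraded, Eve's state is $\rho_y$ whatever the values of $X$ and $U$. Hence
$$\mathbb P[\text{accept}\mid\mathcal A]=1-\bar\pi+\bar\pi\operatorname{Tr}\rho_y\Theta_{f,u}.\tag{12}$$

Suppose $\bar\pi>0$. Choose $k$ with $tQ_m/\delta\le2^k<2tQ_m/\delta$, and put $\gamma=K^{r_m}/\delta$. Then
$$\delta K^m\Omega_{f,u}\ge\frac\gamma t\,\Pi_kN_{f,u}\Pi_k,\qquad1-\Pi_k\le\frac{\delta N_f}{tQ_m},\qquad\frac{N_{f,u}}t\ge\sum_{x:\pi(x)>0}\frac{\pi(x)N_x}{P(x|y)} .$$
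Monotonicity, (10), and concavity now give
$$\Theta_{f,u}\ge\sum_{x:\pi(x)>0}\frac{\pi(x)}{\bar\pi}\,g\Big(\frac{\gamma\bar\pi N_x}{P(x|y)}\Big)-\frac{\delta N_f}{tQ_m}.$$
By Definition 5 and $g(s)\ge1-1/s$,
$$\operatorname{Tr}\rho_y\,g\Big(\frac{\gamma\bar\pi N_x}{P(x|y)}\Big)=\mathbb E[g(\gamma\bar\pi K^{-T})\mid x,y]\ge\mathbb P[T<r_m\mid x,y]-\frac\delta{\bar\pi}.$$
Inserting these bounds into (12), we obtain
$$\begin{aligned}\mathbb P[\text{accept}\mid\mathcal A]&\ge1-\bar\pi+\sum_x\pi(x)\mathbb P[T<r_m\mid x,y]-\delta-\delta Q/Q_m\\&\ge\mathbb P[T<r_m\mid\mathcal A]-\delta-\delta Q/Q_m .\end{aligned}$$
The last bound is trivial if $\bar\pi=0$. Averaging it given $L=m$ and using (11) yields
$$\mathbb P[T<r_m\mid L=m]\le\epsilon+4\delta .$$

Thus $R=r_L$ is $(\epsilon+4\delta)$-admissible. Jensen's inequality and (9) give $\mathbb E[R]\ge\mathbb E[L]-\log(2/\delta^3)$, which proves (3). If $L$ is constant, then so is $R$. This proves the upper bound in (c). ∎

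### C. Proof of Theorem 4

Let $\tau>0$ be small. A sequence of protocols as in Definition 4 is eventually $(\epsilon+\tau/2)$-secure. So (3) with $\delta=\tau/8$ gives the converse.

For the direct part, a diagonal argument gives $\tau_n\downarrow0$ such that $\liminf_n\frac1n\Psi_{\epsilon+\tau_n}(T_n|X^n,Y^n)$ is at least the claimed value. Put
$$\delta_n=1/(\lceil n\log|\mathcal X|\rceil+n+5),\tag{13}$$
and apply (2) with security level $\epsilon+\tau_n+5\delta_n$. The correction terms are $O(\log n)$. ∎

## VI. Discussion

Theorem 1 does not extend to side information by replacing entropy with conditional entropy. Let $X^n=Y^n$ be uniform on $\mathcal U^n$. Suppose that Eve learns all of it with probability $1/2$, and nothing otherwise. Then $T_n$ is uniform on $\{0,n\}$ and independent of $X^n$. Hence $R^*(\epsilon)=0$ for $\epsilon<1/2$, although the conditional entropy rate is $1/2$.

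Without an eavesdropper, Theorem 3 gives a duality of the kind sought in [1]. The $\delta$-variable-length resolvability is governed by [17], [18]
$$G_{[\delta]}(X)=\min_{\mathcal B:P(\mathcal B)\ge1-\delta}\sum_{x\in\mathcal B}P(x)\log\frac{P(\mathcal B)}{P(x)}.$$
For $X=Y$ and trivial $E$, we have $T=-\log P(X)$. Every $\mathcal B$ with $P(\mathcal B)\ge\epsilon$ satisfies $\mathbb E[T\mathbf 1_{\mathcal B}(X)]\ge\int_0^\epsilon q_u(T)\,du$. Taking the most probable letters attains this bound up to the contribution of one letter. Since $0\le-p\log p\le1$, Lemma 1(b) gives
$$\big|(1-\epsilon)\Psi_\epsilon(T|X)+G_{[1-\epsilon]}(X)-H(X)\big|\le1\qquad(0<\epsilon<1).$$
So the two problems use complementary parts of the information spectrum.

In economics, the optimization in Definition 6 is a persuasion problem whose receiver chooses a posterior quantile [13]. The same type of problem describes gerrymandering [14]. The pairing of high and low observations in Appendix D comes from that literature. Here it means that a few unfavorable outcomes are given the length of very favorable ones, at the cost of part of that length's error allowance.

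## VII. Second-Order Variable-Length Secret Randomness

Let $L_\epsilon(n)$ and $L^{\rm fix}_\epsilon(n)$ refer to $n$ independent copies of a degraded source. Put $W_x=\log\sigma-\log A_x$, where $\log A_x$ is set to zero on the kernel of $A_x$. Put $w(x,y)=\operatorname{Tr}\rho_yW_x-\iota(x|y)$, and define
$$I=\mathbb E[w(X,Y)],\qquad V_1=\operatorname{Var}[w(X,Y)],\qquad V_2=\mathbb E\big[\operatorname{Tr}\rho_YW_X^2-(\operatorname{Tr}\rho_YW_X)^2\big].$$
Here $I=H(X|E)-H(X|Y)=I(X;Y|E)$ is the rate of Devetak and Winter [12].

**Definition 7.** For independent centered Gaussian variables $Z_1$ and $Z_2$ with variances $V_1$ and $V_2$, let
$$\Gamma_\epsilon(V_1,V_2)=\Psi_\epsilon(Z_1+Z_2\mid Z_1).$$

**Theorem 5.** *For a memoryless degraded source and fixed $\epsilon\in(0,1)$,*
$$L_\epsilon(n)=nI+\sqrt n\,\Gamma_\epsilon(V_1,V_2)+o(\sqrt n),\tag{14}$$
$$L^{\rm fix}_\epsilon(n)=nI+\sqrt{n(V_1+V_2)}\,\Phi^{-1}(\epsilon)+o(\sqrt n).\tag{15}$$
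*If $X=Y$ and $H(X)>0$, deterministic mappings attain (14).*

The next theorem describes the coefficient.

**Theorem 6.** *Let $z=\Phi^{-1}(\epsilon)$ and $V=V_1+V_2$.*

*(a) $\Gamma_\epsilon(0,V_2)=\sqrt{V_2}\,z$ and $\Gamma_\epsilon(V_1,0)=\sqrt{V_1}\,\phi(z)/(1-\epsilon)$.*

*(b) $\Gamma_\epsilon(V_1,V_2)$ is continuous in $\epsilon\in(0,1)$.*

*(c) If $V_1>0$, then*
$$\max\{\sqrt V z,\sqrt{V_2}\,z\}<\Gamma_\epsilon(V_1,V_2)\le\sqrt V\phi(z)/(1-\epsilon).$$

*(d) If $V_1,V_2>0$, then as $\epsilon\downarrow0$,*
$$\Gamma_\epsilon(V_1,V_2)=\sqrt{V_2}\,z+\exp\Big(-(1+o(1))\frac{V_2}{8V_1\phi(z)^2}\Big).$$

*Proof:* Appendix D. ∎

Thus a variable length improves the second-order term if and only if $V_1>0$. For small $\epsilon$ and $V_2>0$, it replaces $V_1+V_2$ by $V_2$, and part (d) shows how little more any protocol can gain.

**Example.** Let $K=2$, and let $X$ be a uniform bit. Obtain $Y$ from $X$ and $E$ from $Y$ through binary symmetric channels with crossover probabilities $1/8$ and $1/4$, as in [6]. Then
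$$V_1=\tfrac7{64}\big(\log7-\tfrac12\log\tfrac{11}5\big)^2\approx0.548,\qquad V_2=\tfrac3{16}\big(\log\tfrac{11}5\big)^2\approx0.243 .$$
For every $\epsilon<1/2$, a variable length removes more than 44% of the second-order loss.

The operator $N_{x^n}$ need not be a tensor product, so $T_n$ need not be a sum of independent terms. The following lemma replaces it by such a sum. Given $(x^n,y^n)$, let $\tilde T_n$ be the sum of the outcomes of independent measurements of $W_{x_i}$ on $\rho_{y_i}$, minus $\iota(x^n|y^n)$.

**Lemma 3.** *Couple $T_n$ and $\tilde T_n$ through their conditional quantile functions given $(X^n,Y^n)$. Then $\mathbb E|T_n-\tilde T_n|=O(n^{5/12})$.*

*Proof:* Appendix C. ∎

*Proof of Theorem 5:* Let $S_n=(X^n,Y^n)$ and $\bar T_n=(T_n-nI)/\sqrt n$. We can write $\tilde T_n=\sum_iw(X_i,Y_i)+\sum_i\xi_i$, where the $\xi_i$ are bounded, and are independent and centered given $S_n$.

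The law of $n^{-1/2}\sum_i(w(X_i,Y_i)-I)$ tends to that of $Z_1$. By the strong law and Lindeberg's theorem, the conditional law of $n^{-1/2}\sum_i\xi_i$ tends to that of $Z_2$ almost surely. The second moments are uniformly bounded. So both limits hold in the Wasserstein-1 distance, and the second holds in mean.

Generate $Z_1$ from $S_n$ and an independent uniform variable by an optimal coupling. Generate $T_n$, $\tilde T_n$, and $Z_2$ by applying their conditional quantile functions to a second independent uniform variable. Then $Z_1-S_n-T_n$ is a Markov chain, and $Z_2$ is independent of $(S_n,Z_1)$. By Lemma 3,
$$\mathbb E|\bar T_n-Z_1-Z_2|\to0.\tag{16}$$

Lemma 1(c) gives $\Psi_\epsilon(\bar T_n|S_n,Z_1)=\Psi_\epsilon(\bar T_n|S_n)$ and $\Psi_\epsilon(Z_1+Z_2|S_n,Z_1)=\Gamma_\epsilon$. Let $\epsilon_n\to\epsilon$, and apply Lemma 1(d) in both directions. For each small $\eta>0$, we get
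$$\Gamma_{\epsilon-\eta}-o(1)\le\Psi_{\epsilon_n}(\bar T_n|S_n)\le\Gamma_{\epsilon+\eta}+o(1).$$
By Theorem 6(b), the middle term tends to $\Gamma_\epsilon$. It equals $(\Psi_{\epsilon_n}(T_n|S_n)-nI)/\sqrt n$, so Theorem 3 with (13) proves (14).

Likewise, (16) gives $q_{\epsilon_n}(\bar T_n)\to\sqrt{V_1+V_2}\,\Phi^{-1}(\epsilon)$, and Theorem 3(c) proves (15). The last assertion follows from Theorem 3(d), because $\max_{x^n}P(x^n)$ decays exponentially. ∎

## VIII. Conclusion

For known degraded sources, we have characterized the optimal mean length of a string that is $\epsilon$-secure given each length. The answer is expressed by $\Psi_\epsilon$ applied to the secrecy density, while the fixed-length answer is a quantile of the same density. Both second-order terms follow for memoryless sources. We have not treated non-degraded sources, the third-order term, or computational cost. We have no closed form for $\Gamma_\epsilon$ when both variances are positive.

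## Appendix A: Proof of Lemma 1

(a) We have $\mathbb P[T\ge r]\ge\mathbb P[T\ge R,\,R\ge r]\ge(1-\epsilon)\mathbb P[R\ge r]$.

(b) If $J$ is uniform on $(\epsilon,1)$, then $\mathbb P[q_J(T)\ge r]=\min\{1,\mathbb P[T\ge r]/(1-\epsilon)\}$. So (a) gives the inequality.

If $T$ is a function of $S$, we can generate from $S$ a uniform $\xi$ on $(0,1)$ with $T=q_\xi(T)$. Let $J=\xi$ if $\xi>\epsilon$, and otherwise draw $J$ afresh from the uniform law on $(\epsilon,1)$. Then $J$ is independent of the event $\{\xi\le\epsilon\}$, and $T=q_J(T)$ outside this event. Hence $q_J(T)$ is admissible.

(c) The chains $R-(S,S')-T$ and $S'-S-T$ imply $R-S-T$. In the other direction, $R$ may ignore $S'$.

(d) Generate an $\epsilon$-admissible $R$ from $S$, conditionally independently of $(T,T')$. Let $R'=R-\delta^{-1}\mathbb E[\,|T-T'|\mid R]$. Markov's inequality gives $\mathbb P[T'<R'\mid R]\le\epsilon+\delta$. Taking the mean of $R'$ proves the claim. ∎

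## Appendix B: Proof of Lemma 2

**[A decomposition]**

Let $A\ge0$, $a=\operatorname{Tr}A$, and $b>0$. Define
$$B_b=\int_0^\infty e^{-tb\sigma}A^{3/2}e^{-tA}dt,\qquad\bar B_b=\int_0^\infty b\sigma e^{-tb\sigma}A^{1/2}e^{-tA}dt .$$
If $\sigma v=sv$ and $Av'=\lambda v'$, then
$$\langle v,B_bv'\rangle=\frac\lambda{\lambda+bs}\langle v,A^{1/2}v'\rangle,\qquad\langle v,\bar B_bv'\rangle=\frac{bs}{\lambda+bs}\langle v,A^{1/2}v'\rangle.\tag{17}$$
The two multipliers lie in $[0,1]$ and sum to one. Hence
$$B_b+\bar B_b=A^{1/2},\qquad\|B_b\|_2^2\le\operatorname{Tr}A^{1/2}B_b,\qquad\|B_b+\bar B_b/2\|_2^2\le a.$$
Since $\int_0^\infty b\sigma e^{-2tb\sigma}dt=\frac12$ and $\int_0^\infty Ae^{-2tA}dt\le\frac12$, the Cauchy–Schwarz inequality gives
$$\|\sigma^{-1/2}\bar B_b\|\le\sqrt b/2.\tag{18}$$
For every operator $G$, it also gives
$$|\operatorname{Tr}G^*B_b|^2\le\int_0^\infty\|A^{1/2}e^{-tb\sigma}G\|_2^2\,dt\int_0^\infty\|Ae^{-tA}\|_2^2\,dt=\frac a{4b}\operatorname{Tr}G^*N[A]G .$$
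Taking $G=\Pi B_b$ for a projection $\Pi$, we obtain
$$\Pi N[A]\Pi\le c\quad\Longrightarrow\quad\|\Pi B_b\|_2^2\le\frac{ac}{4b}.\tag{19}$$

**[Evaluation of the distance]**

Apply the decomposition to $A=A'_x$ with $b=c/\delta^2$. Call the two parts $B$ and $\bar B$, and let $a_x=\operatorname{Tr}A'_x$. Then
$$A'_x=BB^*+D_x+D_x^*,\qquad D_x=\bar B(B+\bar B/2)^*.$$
By (18), $\|\sigma^{-1/2}D_x\|_2^2\le ca_x/(4\delta^2)$.

Let $\Pi=\{N_x>c\}$. Since $N[A'_x]\le N_x$, (19) gives $\|(1-\Pi)B\|_2\le\delta\sqrt{a_x}/2$. Therefore
$$\|B\|_2^2\le\operatorname{Tr}(A'_x)^{1/2}B\le\|\Pi(A'_x)^{1/2}\|_2\|B\|_2+\delta a_x/2 .$$
The inequality of arithmetic and geometric means yields $\|B\|_2^2\le\operatorname{Tr}A'_x\Pi+\delta a_x$.

The operator $\omega$ is linear in $(A'_x)_x$. The positive parts $BB^*$ contribute at most their total trace to $\Delta_\ell(\omega)$. This accounts for the first two terms of the lemma.

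For the parts $D_x+D_x^*$, let $M=K^{j+\ell}$, and let $h(x)$ now denote the first $j+\ell$ digits. Subtract the operator obtained when these digits are replaced by an independent uniform string. The seminorm $\Delta_\ell$ vanishes on that operator, so these parts contribute at most
$$2\sum_{u\in\mathcal U^{j+\ell}}\mathbb E_h\Big\|\sum_x\Big(\mathbf 1[h(x)=u]-\frac1M\Big)D_x\Big\|_1\le2M\Big(\frac1M\sum_x\|\sigma^{-1/2}D_x\|_2^2\Big)^{1/2}\le\frac{\sqrt{Mcp}}\delta .$$
The first inequality uses $\|G\|_1\le\|\sigma^{-1/2}G\|_2$, Jensen's inequality, and the independence of the $h(x)$. ∎

## Appendix C: Proof of Lemma 3

Fix $x^n$. Let $A=\bigotimes_iA_{x_i}$, $a=\operatorname{Tr}A$, $\psi=(A/a)^{1/2}$, $\sigma_n=\sigma^{\otimes n}$, and $N=N_{x^n}$. Let $H_A=\sum_i\log A_{x_i}$, with each term acting on its own factor. Then $W=\log\sigma_n-H_A$ equals $\sum_iW_{x_i}$.

We compare $\Pi_r=\{N>K^{-r}\}$ with $\{W<r\}$ through the map
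$$\mathcal M(G)=(\log\sigma_n)G-GH_A,$$
which is self-adjoint on Hilbert–Schmidt space. Its spectral law in $\psi$ is the one used by Nussbaum and Szkoła [20]. Put $\psi_r=\{\mathcal M<r\}\psi$. All constants below are uniform in $x^n$.

**[Comparison of $N$ and $\mathcal M$]**

Use Appendix B with $\sigma_n$ and $b_\pm=n^{\pm2}K^{-r}$, and let $B_\pm=B_{b_\pm}/\sqrt a$. By (17), $B_\pm=(1+b_\pm K^{\mathcal M})^{-1}\psi$.

By (19), $\|(1-\Pi_r)B_+\|_2\le1/(2n)$. By (18) and $\operatorname{Tr}\sigma_n\Pi_r\le K^r\operatorname{Tr}\sigma_nN=K^ra$, we have $\|\Pi_r(\psi-B_-)\|_2\le1/(2n)$. Since $\Pi_r\psi-\psi_r=\Pi_r(\psi-\psi_r)-(1-\Pi_r)\psi_r$, it follows that
$$\|\Pi_r\psi-\psi_r\|_2\le\frac1n+\|B_--\psi_r\|_2+\|B_+-\psi_r\|_2 .$$
The spectral theorem gives
$$\int\|B_\pm-\psi_r\|_2^2\,dr=\int\big|(1+n^{\pm2}K^{-s})^{-1}-\mathbf 1[s>0]\big|^2ds=O(\log n).$$
Hence
$$\int_{|r|\le n^2}\|\Pi_r\psi-\psi_r\|_2^2\,dr=O(\log n).\tag{20}$$

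**[Comparison of $\mathcal M$ and $W$]**

The inner product of the unit vectors $e^{\mathrm itW}\psi$ and $e^{\mathrm it\mathcal M}\psi$ is a product of $n$ factors of the form
$$\operatorname{Tr}\big[A_xe^{-\mathrm itW_x}e^{\mathrm it\log\sigma}e^{-\mathrm it\log A_x}\big]/P(x).$$
The product of the three unitaries is $1+\frac{t^2}2[\log\sigma,\log A_x]+O(|t|^3)$. The commutator has zero trace against $A_x$. So each factor is $1+O(|t|^3)$, and it has modulus at most one. This gives
$$\|e^{\mathrm it\mathcal M}\psi-e^{\mathrm itW}\psi\|_2^2=O(\min\{1,n|t|^3\}).$$
Integration by parts and Plancherel's theorem yield
$$\int\|\psi_r-\{W<r\}\psi\|_2^2\,dr=\frac1{2\pi}\int\|e^{\mathrm it\mathcal M}\psi-e^{\mathrm itW}\psi\|_2^2\,\frac{dt}{t^2}=O(n^{1/3}).\tag{21}$$

**[Conditioning on $Y^n$]**

Let $e(r)=\|(\Pi_r-\{W<r\})\rho_{Y^n}^{1/2}\|_2$. Since $\mathbb E[\rho_{Y^n}\mid x^n]=\psi^2$,
$$\mathbb E[e(r)^2\mid x^n]=\|(\Pi_r-\{W<r\})\psi\|_2^2 .$$
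For large $n$ we have $\|W\|<n^2$, and always $N\le1$. So $e(r)=0$ for $r<-n^2$, and (1) gives $\mathbb E[e(r)^2]\le|\mathcal X|^nK^{-r}$ for $r>n^2$. Together with (20) and (21), this shows that $\mathbb E\int e(r)^2dr=O(n^{1/3})$.

Let $p(r)=\operatorname{Tr}\rho_{Y^n}\Pi_r$ and $\tilde p(r)=\operatorname{Tr}\rho_{Y^n}\{W<r\}$. Up to the common shift $\iota(X^n|Y^n)$, these are the conditional distribution functions of $T_n$ and $\tilde T_n$. The triangle inequality gives $|\sqrt p-\sqrt{\tilde p}|\le e$ and $|\sqrt{1-p}-\sqrt{1-\tilde p}|\le e$. Therefore
$$|p-\tilde p|\le e^2+2e\sqrt{\min\{\tilde p,1-\tilde p\}} .$$
The integral of $\min\{\tilde p,1-\tilde p\}$ is at most the conditional standard deviation of $\tilde T_n$, which is $O(\sqrt n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E|T_n-\tilde T_n|=\mathbb E\int|p-\tilde p|\,dr=O(n^{1/3}+n^{1/6}n^{1/4})=O(n^{5/12}).\qquad∎$$

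## Appendix D: Proof of Theorem 6

(a) If $V_1=0$, then $R$ is independent of $Z_1+Z_2$, and admissibility means $R\le\sqrt{V_2}\,z$. The case $V_2=0$ is Lemma 1(b).

Lemma 1(b) also gives the upper bound in (c). When $V_2=0$, the rest of (b) and (c) follows from (a), since $\phi(z)/(1-\epsilon)>\max\{z,0\}$.

From now on, let $v=\sqrt{V_2}>0$. For $R$ generated from $Z_1$, put $\zeta=(R-Z_1)/v$. Then $\epsilon$-admissibility means $\mathbb E[\Phi(\zeta)\mid R]\le\epsilon$. The rule $R_0=Z_1+vz$ has error probability exactly $\epsilon$ given $Z_1$.

(b) The function $\Gamma_\epsilon$ is nondecreasing. Let $\epsilon$ and $\epsilon+\delta$ lie in a fixed compact subinterval of $(0,1)$, and let $R$ be $(\epsilon+\delta)$-admissible. Put $\chi=\Phi(\zeta)-\epsilon$ and $\theta=\min\{1,\delta/\mathbb E[\chi^+\mid R]\}$. On the event $\chi>0$, replace $R$ by $R_0$ with probability $\theta$. The result is $\epsilon$-admissible, because
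$$\mathbb E[\chi\mathbf 1_{\rm kept}\mid R]=\mathbb E[\chi\mid R]-\theta\,\mathbb E[\chi^+\mid R]\le0 .$$
Moreover, $\mathbb E[\chi\mathbf 1_{\rm replaced}]\le\delta$. For each $\eta>0$, the event $R-R_0>\eta$ forces $\chi\ge c_\eta$ for a constant $c_\eta>0$. The mean therefore decreases by at most
$$\eta+\big(\mathbb E[((R-R_0)^+)^2]\,\delta/c_\eta\big)^{1/2}.$$
The second moment is uniformly bounded by Lemma 1(a). Letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves uniform continuity on the subinterval.

(c) Let $\eta=\mathbb P[Z_1>D]$. Take $R=D+vz$ when $Z_1>D$, and $R=\sqrt V\Phi^{-1}(\epsilon(1-\eta))$ otherwise. This rule is admissible. As $D\to\infty$, its mean is $\sqrt Vz+\eta(D-O(1))$, which eventually exceeds $\sqrt Vz$.

Next choose $z'<z$ such that $\theta=(\epsilon-\Phi(z'))/(1-\epsilon)\le1$, and put $D=(1+\theta)v(z-z')/(2\theta)$. Select every outcome with $Z_1\ge D$, and select an outcome with $Z_1\le-D$ with probability $\theta$. Let $R=|Z_1|+vz'$ on the selected outcomes, and $R=R_0$ elsewhere. Given selection and $|Z_1|$, the error probability is at most $(\Phi(z')+\theta)/(1+\theta)=\epsilon$. So $R$ is admissible, and symmetry gives
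$$\Gamma_\epsilon-vz\ge\mathbb E[R-R_0]=2\theta\,\mathbb E(Z_1-D)^+>0.\tag{22}$$

(d) In (22), take $z'=z-z^{-2}$. As $\epsilon\downarrow0$, we have $\theta\sim\phi(z)z^{-2}$ and $D\sim v/(2\phi(z))$. The natural logarithm of the lower bound in (22) is then asymptotic to $-D^2/(2V_1)$. This proves the lower estimate.

For the upper estimate, fix $\eta\in(0,1)$ and put $t_1=(1-\eta)/\phi(z)$. For small $\epsilon$,
$$\phi(z)(t-z)\le\Phi(t)-\epsilon\qquad(t\le t_1).$$
This holds for $t\le0$ by convexity of $\Phi$. It holds at $t_1$, where the two sides tend to $1-\eta$ and $1$. It then holds on $[0,t_1]$ by concavity.

Let $R$ be admissible. Since $\mathbb E[\Phi(\zeta)]\le\epsilon$, and $\Phi(t)\ge\epsilon$ for $t>t_1$, we obtain
$$\mathbb E[R]-vz=v\,\mathbb E[\zeta-z]\le v\,\mathbb E\big[(\zeta-z)\mathbf 1[\zeta>t_1]\big].\tag{23}$$
Because $\Phi(\zeta)>1/2$ when $Z_1<R$, we have $\mathbb P[Z_1<R\mid R]\le2\epsilon\le1/2$ for small $\epsilon$. Hence $\mathbb P[R>r]\le2\mathbb P[Z_1>r]$. For $t>0$, it follows that
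$$\mathbb P[\zeta>t]\le\mathbb P[R>vt/2]+\mathbb P[-Z_1>vt/2]\le3e^{-V_2t^2/(8V_1)} .$$
So (23) is at most $\exp(-(1+o(1))V_2t_1^2/(8V_1))$, uniformly in $R$. Letting $\eta\downarrow0$ completes the proof. ∎
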